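# EXPONENTIALLY LARGE RANDOM AND/OR CIRCUITS NEED Θ(√n) EXAMPLES TO LEARN EVEN A SINGLE INPUT BIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrarily large random AND/OR tree on $n$ variables, conditioned to fit a sample, learns any target of bounded formula size from $O(\log n)$ examples. We determine what remains of this guarantee when the tree is replaced by a uniformly random AND/OR *circuit* with $m$ numbered gates over the $2n$ literals. For uniform inputs and noiseless labels we prove that (i) if $m\geq 2^n$, then $o(\sqrt n)$ examples leave the learned function with vanishing covariance with the target, *whatever the target is*; (ii) for every $m>C$, a target of circuit size $C$ is learned to any fixed accuracy from $O(\sqrt n+C\log(n+C))$ examples, so (i) is tight for all balanced targets with $C\leq\sqrt n/\log n$; and (iii) if $m=\lceil\exp(n^\beta)\rceil$, the sample complexity of balanced targets with $C=n^{o(1)}$ is $n^{o(1)}$ for $0<\beta\leq\frac12$, is $n^{\beta-1/2+o(1)}$ for $\frac12\leq\beta\leq1$, and is $\Theta(\sqrt n)$ for $\beta\geq1$.

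## 1 INTRODUCTION

One explanation for the success of overparameterized models is that a randomly constructed model already favors simple functions. It can be tested by discarding the optimizer and drawing models at random until one fits the data (Chiang et al., 2023; Buzaglo et al., 2024). In *Simplicity bias in overparameterized machine learning*, Berchenko (2024) asks how well a random Boolean *circuit* that fits a sample will generalize, and answers the question for *trees*. His Theorem 1 rests on an estimate of Lefmann & Savický (1997) for the limit of infinite tree size (see also Chauvin et al., 2004). It shows that $O(L\log n)$ examples suffice for a target of formula size $L$.

The natural improvement is to let gates be shared, in the hope of replacing formula size by circuit size. Broutin & Mailler (2018) also point to circuits as a direction beyond the theory of random trees. The graph underlying a uniformly random circuit is well studied (Arya et al., 1999; Janson, 2024), and so are the urn processes that it carries (Briend et al., 2023; Mailler & Steiner, 2025). Function distributions have been computed for layered machines (Mozeika et al., 2020). These works do not give the sample complexity of a fitting circuit, and the counting bound of Blumer et al. (1987) diverges with the number of gates.

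Here we show that **the improvement holds with an additive term $\sqrt n$, and that for very large circuits this term is necessary for every balanced target**. The output of such a circuit is nearly a threshold of the average of its gates. This average has fluctuations of order $n^{-1/2}$, and shifting them to memorize one label costs only a constant factor in probability. Correlating them with a prescribed function costs a factor $e^{-\Omega(\sqrt n)}$. On smaller samples, memorization therefore wins.

## 2 RESULTS

We state the two theorems first, and then develop their proofs. Logarithms are natural unless a base is shown, and $n$ is sufficiently large throughout.

**Learning with a random circuit**. Write true as $+1$ and false as $-1$, and put $N=2n$. The nodes $g_1,\dots,g_N$ are the literals on $\{\pm1\}^n$. For $t\geq N$, the gate $g_{t+1}$ chooses two parents independently and uniformly from $g_1,\dots,g_t$, and a fair coin makes it their AND or their OR. The output is $h=g_{N+m}$. This is the uniform distribution on circuits with $m$ numbered gates. Let $C_f\geq1$ be the least number of gates in such a circuit computing $f$.

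The sample consists of independent uniform points $x_1,\dots,x_s$ with labels $y_i=f(x_i)$. We apply Berchenko's algorithm to circuits.

```
Naive Algorithm (for circuits).  Given a sample and a size m:

    1. Draw a uniformly random circuit with m gates.
    2. If its output matches every label, return the function f̂
       that it computes.  Otherwise start again.
```

Thus $\hat f$ is distributed as $h$ conditioned to fit. We write $Z$ for the probability that $h$ fits a given sample. Covariances of Boolean functions are taken over a uniform input, and $f$ is *balanced* if its mean is zero.

Call a list of points *regular* if its Gram matrix $\Gamma_{ij}=\langle x_i,x_j\rangle/n$ satisfies $\|\Gamma-I\|\leq n^{-1/5}$ in operator norm. For $s\leq n$ uniform points, $\|\Gamma-I\|=O(\sqrt{s/n}+n^{-1/4})$ with probability at least $1-2e^{-\sqrt n}$ (Vershynin, 2018, Theorem 4.6.1). So a sample of size at most $\sqrt n\log^2n$ is regular with at least this probability.

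**Theorem 1 (No target is learned from a small sample)** *For each $0<\epsilon<1$ there is $c>0$ such that the following holds for large $n$. Suppose that*

$$\log m\geq\sqrt n\,\log^2n, \tag{L}$$

*put $\rho=\min\{\sqrt n,\ (\log m)/\sqrt n\}$, and let $s\leq c\rho$. Then for every $f$ and every regular sample of size $s$, the algorithm terminates almost surely and*

$$P\big(|\mathrm{Cov}(\hat f,f)|\geq\epsilon\big)\leq e^{-c\rho}.$$

*Remark*: a covariance below $\epsilon$ means that $\hat f$ beats the best constant predictor by less than $\epsilon/2$.

**Theorem 2 (Small circuits are learned at every size)** *For each $0<\epsilon<1$ there is $K_0$ such that the following holds for large $n$. Let $m>C_f$ and*

$$s\geq K_0\left(C_f\log(n+C_f)+\min\left\{\sqrt n,\ \log^2n+\sqrt{\tfrac{\log n}{n}}\,\log m\right\}\right).$$

*Then $\hat f$ errs on at most an $\epsilon$ fraction of all inputs, with probability at least $1-e^{-\epsilon s/2}-2e^{-\sqrt n}$.*

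Fix an accuracy strictly between $1/2$ and $1$. Define the *sample complexity* as the least $s\geq1$ at which this accuracy is reached with probability at least $1/2$. The two theorems immediately give the following.

**Corollary 1** *Let $f$ be balanced.*

*(i) If $m\geq2^n$ and $C_f\leq\sqrt n/\log n$, the sample complexity is $\Theta(\sqrt n)$.*

*(ii) If $m=\lceil\exp(n^\beta)\rceil$ for a fixed $\beta>0$ and $C_f=n^{o(1)}$, it is $n^{\min\{(\beta-1/2)_+,\,1/2\}+o(1)}$.*

*Example 1.* Compare a single input bit with the parity of $\lfloor n^{0.49}\rfloor$ bits, which has a circuit of size $O(n^{0.49})$. Random trees learn the single bit from $O(\log n)$ examples. Random circuits with $m\geq2^n$ need $\Theta(\sqrt n)$ examples for either target.

**The output is nearly a threshold of an average**. If $g,g'$ are the parents of $g_{t+1}$, then

$$g_{t+1}=\frac{g+g'}2+\xi\,\frac{1-gg'}2, \tag{1}$$

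where $\xi$ is a fair sign. Let $\mathcal F_t$ be generated by the circuit up to node $t$, and put $\mu_t=\frac1t\sum_{l\leq t}g_l$. Then $\mu_N=0$, $E[g_{t+1}|\mathcal F_t]=\mu_t$, and $\mu_{t+1}-\mu_t=(g_{t+1}-\mu_t)/(t+1)$. So $\mu_t(x)$ is a martingale.

We will also use modified laws for the gates. Under any law, define the *fluctuation* at $x$ by

$$M_{t,u}=\sum_{l=t}^{u-1}\frac{g_{l+1}(x)-E[g_{l+1}(x)|\mathcal F_l]}{l+1},$$

and call the rest of $\mu_u(x)-\mu_t(x)$ the *drift*. The Azuma–Hoeffding inequality and orthogonality of increments give, for either sign,

$$P\Big(\sup_u\pm M_{t,u}\geq a\,\Big|\,\mathcal F_t\Big)\leq e^{-a^2t/2},\qquad E[M_{t,u}^2|\mathcal F_t]\leq 1/t. \tag{2}$$

Next, evaluate the circuit on two inputs. Let $q_t$ and $q_t'$ be the fractions of the first $t$ nodes with value patterns $(-,+)$ and $(+,-)$. Let $a$ and $b$ be the fractions with patterns $(+,+)$ and $(-,-)$. A new AND gate has pattern $(-,+)$ with probability $q_t^2+2q_ta$, and a new OR gate with probability $q_t^2+2q_tb$. Hence

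$$P\big(g_{t+1}\text{ has pattern }(-,+)\,\big|\,\mathcal F_t\big)=q_t(1-q_t'),\qquad E[q_{t+1}|\mathcal F_t]=q_t-\frac{q_tq_t'}{t+1}. \tag{3}$$

For $v\in\{\pm1\}^t$ with mean $\bar v$ and for $u>t$, let $g_u[v]$ be the value of node $u$ when the first $t$ nodes are overwritten by $v$. Then $Eg_u[v]=\bar v$, and (2) and (3) apply to these evaluations too. The wiring after node $t$ is independent of $\mathcal F_t$. Conditionally on $\mathcal F_t$, an actual input $x$ is therefore one such vector, with $\bar v=\mu_t(x)$.

Under (L), let $t_*$ be the largest number of the form $2^jN$ that is at most $\sqrt m$.

**Lemma 1**

*(a) If $N\leq t<u$, $v,v'\in\{\pm1\}^t$ and $\bar v-\bar v'\geq4\gamma>0$, then*
$$P(g_u[v]<g_u[v'])\leq\big((t+1)/u\big)^\gamma+2e^{-\gamma^2t/2}.$$

*(b) Assume (L) and fix $\delta>0$. If $t=t_*$ and $\bar v-\bar v'\geq\delta/\sqrt n$, then $P(h[v]<h[v'])\leq3m^{-\delta/(12\sqrt n)}$.*

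*(c) Assume (L) and $s\leq\log^2m$. If $y_i\sqrt n\,\mu_{t_*}(x_i)\geq1$ for all $i$, then $P(h\text{ fits}\,|\,\mathcal F_{t_*})\geq1/(4\sqrt n)$.*

*Proof.* (a) The difference $q_l'-q_l$ is half the difference of the two running averages. By (2), outside an event of probability $2e^{-\gamma^2t/2}$, we have $q_l'\geq\gamma$ for all $l\geq t$. Let $G_l$ be the event that this inequality holds up to time $l$. By (3),
$$E[q_{l+1}1_{G_{l+1}}]\leq\Big(1-\frac\gamma{l+1}\Big)E[q_l1_{G_l}].$$
The probability that $G_{u-1}$ holds and node $u$ has pattern $(-,+)$ is thus at most $E[q_{u-1}1_{G_{u-1}}]\leq((t+1)/u)^\gamma$.

(b) Take $\gamma=\delta/(4\sqrt n)$ in (a). Under (L), $(t_*+1)/(N+m)\leq m^{-1/3}$ and $\gamma t_*/2\geq\log m$.

(c) Choose $v$ with $\frac13\leq\sqrt n\,\bar v\leq\frac12$. Then
$$P(h[v]=1,\ h[-v]=-1)\geq P(h[v]=1)-P(h[-v]=1)=\bar v.$$
By (b), $h(x_i)\geq h[v]$ for all positive examples and $h(x_i)\leq h[-v]$ for all negative examples, except with probability $3m^{-1/(24\sqrt n)}\log^2m$. Under (L) this is $o(n^{-1/2})$. ⊠

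**Memorization is cheap**. To bound probabilities from below, we construct a modified law $Q$ under which the desired event is likely. For the Kullback–Leibler divergence $D$, data processing gives $D(Q\|P)\geq Q(G)\log(1/P(G))-\log2$. Hence

$$Q(G)\geq\tfrac12\quad\Longrightarrow\quad P(G)\geq\tfrac14e^{-2D(Q\|P)}. \tag{4}$$

By the chain rule, $D(Q\|P)$ is the $Q$-expected sum of the divergences of the individual steps.

**Lemma 2** *Assume (L). There is an absolute constant $c_1>0$ with the following property. For a regular sample with arbitrary labels and for $B\geq1$, put*

$$W=se^{-B^2}+\sum_{i\leq s}\big(8B-y_i\sqrt n\,\mu_{4N}(x_i)\big)_+^2.$$

*If $sW\leq c_1n$, then $P(h\text{ fits}\,|\,\mathcal F_{4N})\geq e^{-W/c_1}/(16\sqrt n)$.*

*Proof.* Regard the nodes as vectors in $\{\pm1\}^s$. The literals sum to zero and satisfy $\sum_{l\leq N}g_lg_l^T=N\Gamma$. Let $t_j=2^{j+2}N$ for $0\leq j\leq J$, where $t_J=t_*$. Define target margins and deficits by

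$$b_j=1+B\sum_{l\geq j}2^{-l/4}\leq8B,\qquad d_{j,i}=\big(b_j-y_i\sqrt n\,\mu_{t_j}(x_i)\big)_+.$$

Stage $j$ consists of the steps $t_j\leq t<t_{j+1}$. At its start, set

$$a_j=\frac{2^{j+4}}{\sqrt n}\,\Gamma^{-1}(y_id_{j,i})_{i\leq s},\qquad\text{so that}\quad\|a_j\|^2\leq\frac{4^{j+5}}n\|d_j\|^2.$$

If $s\|a_j\|^2>1$, we *abandon* the construction: we use the original law from then on and put $d_l=0$ for $l>j$. Otherwise, throughout the stage, $Q$ multiplies the probability that the first parent is the literal $g_l$ by $1+\langle a_j,g_l\rangle$. These factors are nonnegative and preserve total mass.

The mean of a new gate is now $\mu_t+\frac N{2t}\Gamma a_j$. The drift over the stage is therefore
$$\sum_{t=t_j}^{t_{j+1}-1}\frac{N\,\Gamma a_j}{2t(t+1)}=2^{-j-4}\Gamma a_j=\frac{(y_id_{j,i})_{i\leq s}}{\sqrt n}.$$
This cancels the deficit exactly. A new deficit can arise only from a fluctuation exceeding $(b_j-b_{j+1})/\sqrt n$. By (2), for $a\geq0$,
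$$Q(d_{j+1,i}>a)\leq\exp\big(-2^{j+2}(a+B2^{-j/4})^2\big).$$
Integration gives $E_Qd_{j+1,i}^2\leq\exp(-4B^22^{j/2})$. Since $\|d_0\|^2\leq W$, we obtain

$$E_Q\sum_j4^j\|d_j\|^2=O(W). \tag{5}$$

By (5) and Markov's inequality, abandonment has probability $O(sW/n)$, which is at most $1/4$ for small $c_1$. Regularity forces $s\leq n\leq\log^2m$, so the tail bound with $a=0$ gives $Q(d_J\neq0)=o(1)$. Thus the hypothesis of Lemma 1(c) holds with $Q$-probability at least $1/2$.

The divergence of one step is at most its chi-square divergence, which equals $\frac Nta_j^T\Gamma a_j$. Stage $j$ contributes at most $2N\|a_j\|^2$, so (5) gives $D(Q\|P)=O(W)$. Now apply (4) and Lemma 1(c). ⊠

**Correlation is expensive**. The next lemma says that the centered values of $\mu_{t_*}$ have the same Gaussian histogram on any prescribed part of a regular test set. The important point is the small failure probability. Let $\Phi$ be the standard normal distribution function.

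**Lemma 3** *Assume (L) and let $k=\lfloor\sqrt n\rfloor$. For each $0<\delta<1$ there is $c>0$ such that, for large $n$, some $\sigma\in[\frac14,1]$ has the following property. Fix regular points $x_1,\dots,x_k$ and a set $A\subseteq\{1,\dots,k\}$, and put*
$$z_i=\sqrt n\Big(\mu_{t_*}(x_i)-\frac1k\sum_j\mu_{t_*}(x_j)\Big).$$
*With probability at least $1-e^{-c\sqrt n}$,*

$$\sup_{u\in\mathbb R}\left|\frac{\#\{i\in A:z_i\leq u\}}k-\frac{|A|}k\Phi(u/\sigma)\right|\leq\delta.$$

(The proof is in the appendix.)

*Proof of Theorem 1.* Fix $k$ regular test points and let $\delta=\epsilon/50$. Apply Lemma 3 to $A_1=\{i:f(x_i)=1\}$ and to the full index set $A_2$. By Lemma 1(b), except with probability $3ne^{-\delta\rho/12}$, no pair has both $z_i-z_j\geq\delta$ and $h(x_i)<h(x_j)$.

Suppose that all these conclusions hold. If $h=1$ on the whole test set, its empirical covariance with $f$ is zero. Otherwise let $u=\max\{z_i:h(x_i)=-1\}$. Then
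$$z_i\leq u-\delta\ \Longrightarrow\ h(x_i)=-1\ \Longrightarrow\ z_i\leq u.$$
Since $\Phi(\cdot/\sigma)$ is $2$-Lipschitz, $\alpha_r=\frac1k\#\{i\in A_r:h(x_i)=-1\}$ is within $3\delta$ of $\frac{|A_r|}k\Phi(u/\sigma)$ for $r=1,2$. The empirical covariance therefore has absolute value
$$4\Big|\alpha_1-\frac{|A_1|}k\alpha_2\Big|\leq24\delta<\epsilon/2.$$

On the other hand, fix any function $h$ with $|\mathrm{Cov}(h,f)|\geq\epsilon$. With probability at least $1/2$, a uniformly random test set is regular and gives an empirical covariance of absolute value at least $\epsilon/2$. Averaging over test sets and using $\log^2n\leq\rho\leq\sqrt n$, we find $c'=c'(\epsilon)>0$ with

$$P\big(|\mathrm{Cov}(h,f)|\geq\epsilon\big)\leq e^{-c'\rho}. \tag{6}$$

Now return to the training sample and take $B=1$ in Lemma 2. By (2), $EW\leq66s$, so $W\leq132s$ with probability at least $1/2$. If the constant $c$ of the theorem is small, then $132s^2\leq c_1n$, and hence
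$$Z\geq\frac{e^{-132s/c_1}}{32\sqrt n}.$$
In particular the algorithm terminates. Dividing (6) by $Z$ gives the theorem once $c$ is small enough relative to $c'$. ⊠

**Amplifying a small circuit**. Theorem 2 requires lower bounds on $Z$ that exploit the target. Write $C=C_f$. If $m$ is moderate, one early copy of $f$ can reach the output through gates whose other parent is constant on the sample.

**Lemma 4** *If $C<m\leq e^n$ and $s,C\leq n^2$, then every sample labeled by $f$ satisfies*
$$\log(1/Z)=O\Big(C\log n+\log^2n+\sqrt{\tfrac{\log n}n}\,\log m\Big).$$

For larger $m$ we make $f$ visible in the average. Prescribing $\sqrt n$ copies of $f$ would lose a factor of $\log n$. The next lemma avoids this loss by using approximate copies.

**Lemma 5** *Let $s=K\sqrt n$ with $4\leq K\leq\log^2n$, let $C\leq s$, and define $W$ as in Lemma 2 with $B=\sqrt K$. For every sample labeled by $f$, we have $W=O(sK^{-3})$ with probability at least*
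$$\exp\big(-O(C\log n+\sqrt{Kn}\,\log^2K)\big).$$
*The implied constants are absolute.*

(Both proofs are in the appendix.)

*Proof of Theorem 2.* We use the usual Occam argument. A fixed function with error above $\epsilon$ fits a random sample with probability at most $e^{-\epsilon s}$. Therefore
$$P(\hat f\text{ has error}>\epsilon)\leq P(Z<e^{-\epsilon s/2})+e^{-\epsilon s/2}.$$
We show that $\log(1/Z)\leq\epsilon s/2$ when $K_0$ and $n$ are large. This holds for all samples in Cases 1–3, and for all regular samples in Case 4. Note that any prescription of the first $j$ gates has probability at least $(2(N+j)^2)^{-j}$.

*Case 1: $\log m\leq\sqrt s$.* Let the first $C$ gates compute $f$, and let both parents of the output be the last of these gates. This gives $\log(1/Z)=O(C\log(n+C)+\sqrt s)$, which suffices.

In the remaining cases we may assume $C\leq s<\log^2m$.

*Case 2: the minimum in the theorem is attained by its second term.* Then $\log m\leq n$ and $s\leq n^2$, so Lemma 4 suffices.

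Outside these two cases, $s\geq K_0\sqrt n$ and $\log m\geq n/(2\sqrt{\log n})$. In particular (L) holds.

*Case 3: $s\geq\sqrt n\log^2n$.* Put $\lambda=\min\{n,\log 2s\}$ and $k=C+\lceil48\sqrt{n\lambda}\rceil$. Let the first $C$ gates compute $f$ and the next $C+k$ gates copy it. At time $t=N+2C+k\leq\min\{N+3k,\ t_*\}$, we have $f\mu_t\geq k/t$ everywhere. Moreover,

$$\frac k{2t}\geq\min\Big\{\frac k{8n},\frac1{12}\Big\}\geq\frac1{\sqrt n},\qquad\frac{k^2}{8t}\geq\min\Big\{\frac{k^2}{32n},\frac k{48}\Big\}\geq\lambda.$$

The sample has at most $e^\lambda/2$ distinct points. By (2), with probability at least $1/2$ they all still have margin $k/(2t)$ at time $t_*$. Lemma 1(c) now gives
$$\log(1/Z)=O\big((C+\sqrt{n\lambda})\log(n+C)\big).$$
If $C>n$, then $\sqrt{n\lambda}\leq C$. If $C\leq n$, then $\sqrt{n\lambda}\log(n+C)=o(s)$. Either bound suffices.

*Case 4: $s=K\sqrt n$ with $K_0\leq K\leq\log^2n$.* On the event of Lemma 5, $sW=O(n/K)\leq c_1n$. For a regular sample, Lemmas 2 and 5 give
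$$\log(1/Z)=O\big(C\log n+sK^{-1/2}\log^2K\big)\leq\epsilon s/2.\qquad ⊠$$

## 3 DISCUSSION

**Trees vs. circuits.** Both ensembles are built by uniform choices from the same gates and literals, yet their biases differ greatly. Large random trees give every function of bounded formula size probability $n^{-O(1)}$. By (6), random circuits with $m\geq2^n$ give probability $e^{-\Omega(\sqrt n)}$ to the entire set of functions having covariance at least $\epsilon$ with a given target. Berchenko's theorem thus extends to circuit size, uniformly in $m$, at an additive price of order $\sqrt n$ and no less.

**Origins of the methods.** The sorting effect in Lemma 1 is the one by which balanced AND/OR trees converge to linear threshold functions (Fournier et al., 2009). In that model the thresholded quantity is fixed in advance. Here it is the random average $\mu_{t_*}$, and its large deviations determine the sample complexity. Describing node values on a random recursive DAG by an urn with multiple draws is standard (Briend et al., 2023; Mailler & Steiner, 2025). The stagewise repair of margins in Lemma 2 is in the spirit of the perceptron algorithm of Kim & Roche (1998).

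**Scope.** The lower bound needs a very large $m$, and some such condition is necessary. By Theorem 2, $O(\log^2n)$ examples suffice for targets of bounded size when $C_f<m\leq e^{\sqrt n}$. For these targets and $\sqrt n\log^2n\leq\log m\leq n$, our upper and lower bounds differ by a factor $O(\sqrt{\log n})$, which we have not removed. The proofs use the fair AND/OR coin and the fact that negations occur only at the inputs. They do not cover other gate sets, ensembles in which every gate must feed the output, or neural networks.

## A APPENDIX

This appendix proves Lemmas 3, 4 and 5. We use the following inequality.

**Theorem 3 (Freedman, 1975)** *Let a martingale start at zero and have increments bounded in absolute value by $R$. The probability that its absolute value reaches $a$ while the sum of its conditional variances is at most $V$ is at most $2\exp(-a^2/(2V+2Ra/3))$.*

**Proof of Lemma 3**. Regard the nodes as vectors in $\{\pm1\}^k$, multiplied coordinatewise. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put
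$$z_t=\sqrt n\,\Pi\mu_t,\qquad\Delta_t=z_{t+1}-z_t=\frac{\sqrt n}{t+1}\Pi(g_{t+1}-\mu_t).$$
The numbers in the lemma are the coordinates $z_{t_*,i}$. Call an event *negligible* if its probability is $e^{-\Omega(\sqrt n)}$, with a constant that may depend on $\delta$.

*Step 1: variance in every direction.* Let $\Lambda_t$ be the maximum of $\frac1t\sum_{l\leq t}\langle w,g_l\rangle^2$ over unit vectors $w\perp\mathbf 1$. Regularity gives $\Lambda_N\leq2$. By (2), outside a negligible event,

$$|\mu_t(x_i)|\leq k^{-1/2}\quad\text{for all }i\text{ and all }t\geq N. \tag{7}$$

Fix a unit vector $w\perp\mathbf 1$. By (1), with all expectations conditional on $\mathcal F_t$,
$$E\langle w,g_{t+1}\rangle^2=\tfrac12E\langle w,g\rangle^2+\tfrac12\langle w,\mu_t\rangle^2+\tfrac14E\langle w,gg'\rangle^2.$$
If $\bar g$ is the mean coordinate of $g$, then
$$\langle w,gg'\rangle=\bar g\langle w,g'\rangle+\langle\Pi(wg'),g\rangle.$$
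Each summand has second moment at most $\Lambda_t$, because $|\bar g|\leq1$, $\|\Pi(wg')\|\leq1$, and $g,g'$ are independent. Thus, under (7),

$$E[\langle w,g_{t+1}\rangle^2|\mathcal F_t]\leq\tfrac32\Lambda_t+\tfrac12. \tag{8}$$

Take a $\frac1{50}$-net of the unit sphere of $\mathbf 1^\perp$ with at most $150^k$ points. The maximum of a nonnegative quadratic form on the sphere is at most $1/0.96$ times its maximum on the net. For $w$ in the net, let $Y_l=\langle w,g_l\rangle^2\in[0,k]$, and let $\theta=0.1$. By convexity of the exponential,
$$\exp\Big(\frac1k\sum_{l=N+1}^t\big(\theta Y_l-(e^\theta-1)E[Y_l|\mathcal F_{l-1}]\big)\Big)$$
is a supermartingale. By the maximal inequality, outside an event of probability $150^ke^{-7k}\leq e^{-k}$, all these processes stay below $e^{7k}$ forever.

Now $7k^2/\theta\leq35N$ and $(e^\theta-1)/(0.96\,\theta)<10/9$. So (8) yields, for all $t\geq N$,
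$$t\Lambda_t\leq U_t:=39N+\sum_{l=N}^{t-1}\Big(\frac53\Lambda_l+\frac59\Big).$$
It follows that
$$U_{t+1}+t+1\leq\Big(1+\frac5{3t}\Big)(U_t+t)\leq\Big(1+\frac1t\Big)^{5/3}(U_t+t).$$
Hence $\Lambda_t\leq40(t/N)^{2/3}$. We have found an event $\mathcal E$, with negligible complement, on which (7) holds and the left side of (8) is at most $61(t/N)^{2/3}$ for all $t$ and $w$.

*Step 2: linear statistics.* Let $T\geq1$ be a fixed integer, and let $v_t\in[-1,1]^k$ be $\mathcal F_t$-measurable. For $t\geq TN$, the martingale differences $\langle v_t,\Delta_t\rangle$ are bounded by $2k\sqrt n/t\leq1/T$. On $\mathcal E$, their conditional variances sum to at most
$$\sum_{t\geq TN}\frac{61\,kn\,(t/N)^{2/3}}{(t+1)^2}=O(kT^{-1/3}).$$
Theorem 3 gives an absolute constant $c_2>0$ such that, for $0<\eta\leq1$ and $u>TN$,

$$P\Big(\mathcal E,\ \Big|\sum_{t=TN}^{u-1}\langle v_t,\Delta_t\rangle\Big|\geq\eta k\Big)\leq2\exp(-c_2\eta^2T^{1/3}k). \tag{9}$$

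Take a union bound over the $2^k$ constant sign vectors. For $T=T(\eta)\geq2$ large enough, outside a negligible event,

$$\|z_{t_*}-z_{TN}\|_1\leq\eta k. \tag{10}$$

*Step 3: all coordinates have nearly the same variance.* Fix $T$. For an ordered pair $i\neq j$, the quantity in (3) starts at $q_N=(1-\Gamma_{ij})/4$. Define $r_N=1/4$ and $r_{t+1}=r_t-r_t^2/(t+1)$. Let $e_t$ be the maximum of $|q_t-r_t|$ over all ordered pairs.

The martingale part of $q_t$ has increments at most $1/(t+1)$. By Azuma–Hoeffding, outside a negligible event, its absolute value stays below $n^{-1/5}$ for all pairs. Then (3) gives
$$e_t\leq2n^{-1/5}+\sum_{l=N}^{t-1}\frac{2e_l}{l+1}.$$
By the discrete Gronwall inequality, $e_t\leq2T^2n^{-1/5}$ for $t\leq TN$.

By (3) again, $(g_{t+1}(x_i)-g_{t+1}(x_j))^2$ has conditional mean $8r_t(1-r_t)+o(1)$. Every vector $v\in\mathbb R^k$ satisfies
$$(\Pi v)_i^2=\frac1k\sum_j(v_i-v_j)^2-\frac1{2k^2}\sum_{j,l}(v_j-v_l)^2.$$
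Combining these facts with (7), we get, uniformly in $i$ and $N\leq t<TN$,

$$E[\Delta_{t,i}^2|\mathcal F_t]=V_{t+1}-V_t+o(1/n),\qquad V_t:=\sum_{l=N}^{t-1}\frac{4n\,r_l(1-r_l)}{(l+1)^2}. \tag{11}$$

Put $\sigma^2=V_{TN}\leq1$. Since $\frac15\leq r_l\leq\frac14$ for $l\leq2N$, we also have $\sigma^2\geq V_{2N}\geq1/16$.

*Step 4: Gaussian comparison.* Let $G$ be standard normal. Choose a finite family of smooth functions $\phi:\mathbb R\to[0,1]$, consisting of the constants $0,1$ and smooth steps along a sufficiently fine and long grid. It can be chosen, depending only on $\delta$, so that for all $u\in\mathbb R$ and $\sigma\in[\frac14,1]$ two members satisfy
$$\phi^-\leq1_{(-\infty,u]}\leq\phi^+,\qquad E(\phi^+-\phi^-)(\sigma G)\leq\delta/2.$$
Let $L\geq1$ bound the first four derivatives of all members. Fix $\eta=\delta/(8L)$ and $T=T(\eta)$.

It suffices to show, for each $\phi$ and outside a negligible event, that $\frac1k\sum_{i\in A}\phi(z_{t_*,i})$ is within $\delta/2$ of $\frac{|A|}kE\phi(\sigma G)$. By (10), replacing $t_*$ by $TN$ costs at most $\delta/8$.

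Put $\psi_t(z)=E\phi(z+\sqrt{\sigma^2-V_t}\,G)$ for $N\leq t\leq TN$. Then $\psi_{TN}=\phi$ and $\psi_N(z_{N,i})=E\phi(\sigma G)$. The first four derivatives of $\psi_t$ are bounded by $L$. Since $|\Delta_{t,i}|=O(n^{-1/2})$ and $V_{t+1}-V_t=O(1/n)$, Taylor's formula gives

$$\begin{aligned}\psi_{t+1}(z_{t+1,i})-\psi_t(z_{t,i})={}&\psi_{t+1}'(z_{t,i})\Delta_{t,i}\\&+\tfrac12\psi_{t+1}''(z_{t,i})\big(\Delta_{t,i}^2-(V_{t+1}-V_t)\big)+O(Ln^{-3/2}).\end{aligned}$$

Sum over $N\leq t<TN$ and $i\in A$, and divide by $k$. Outside a negligible event, the three contributions are bounded in absolute value as follows.

- The first is at most $L\eta=\delta/8$, by (9) with starting time $N$.
- By (11), the second is $o(1)$ plus a martingale with fewer than $TN$ increments of size $O(L/n)$. By Azuma–Hoeffding it is at most $\delta/8$.
- The third is $o(1)$.

The total error is below $\delta/2$. ⊠

**Proof of Lemma 4**. Condition on the first $C$ gates forming a fixed circuit for $f$, an event of probability $e^{-O(C\log n)}$. Put $t_0=N+C$ and $M=N+m-1$. Among the first $t$ nodes, let $F_t$ be the number that fit the sample, and let $\kappa_t$ be the fraction that are nonconstant on it. Thus $F_{t_0}\geq1$.

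The next gate fits with probability at least $(1-\kappa_t)F_t/t$. If the labels are not all equal, this is the probability that one parent fits and the other is the constant that is neutral for the gate. If the labels are all equal, put $a=F_t/t$. The two gate types then fit with probabilities at least $a^2$ and $2a-a^2$, whose average is $a$.

Let $H(F)=\sum_{1\leq j<F}1/j\leq1+\log F$. The expected increment of $H(F_t)$ is at least $(1-E\kappa_t)/t$. Therefore
$$E\log(F_M/M)\geq-1-\log t_0-\Sigma,\qquad\Sigma:=\sum_{t=t_0}^{M-1}\frac{E\kappa_t}t.$$
The output fits if both its parents do. By Jensen's inequality this has probability at least $(et_0)^{-2}e^{-2\Sigma}$. It remains to bound $\Sigma$.

Let $p_u$ be the probability that $g_u$ is nonconstant on the sample. Exchanging sums gives $\Sigma\leq2\sum_{u\leq M}p_u/u$. The indices $u<n^{100}$ contribute $O(\log n)$.

For larger $u$, put $t=\lfloor\sqrt u\rfloor-1$ and $\gamma=6\log n/\log u$. The bound in Lemma 1(a) is then at most $3n^{-3}$. Condition on $\mathcal F_t$ and let $b=\max_i|\mu_t(x_i)|$. If $b+5\gamma\leq1$, choose $v\in\{\pm1\}^t$ with $b+4\gamma\leq\bar v\leq b+5\gamma$, which is possible since $\gamma\geq2/t$. Except with probability $6sn^{-3}$,
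$$g_u[-v]\leq g_u(x_i)\leq g_u[v]\quad\text{for all }i.$$
Also,
$$P(g_u[v]>g_u[-v])=\bar v+P(g_u[v]<g_u[-v])\leq\bar v+3n^{-3}.$$
So $g_u$ is nonconstant with conditional probability at most $b+5\gamma+O(1/n)$. This bound is trivial if $b+5\gamma>1$.

Since $|\mu_{t_0}|\leq C/N$ and $s\leq n^2$, (2) gives $Eb\leq C/N+O(\sqrt{(\log n)/n})$. Hence
$$p_u=O\Big(\frac Cn+\sqrt{\frac{\log n}n}+\frac{\log n}{\log u}\Big).$$
Summing and using $\log M=O(n)$ gives $\Sigma=O\big(C+\log^2n+\sqrt{(\log n)/n}\,\log m\big)$. ⊠

**Proof of Lemma 5**. Put
$$\pi=45B/\sqrt n,\qquad a=\lceil4\log_2K\rceil,\qquad J=\lceil\log_2\log n\rceil.$$
Note that $a+J=O(\log\log n)$. We plant a few exact copies of $f$ and grow geometrically larger generations of approximate copies from them.

*The seed.* Let the first $C$ gates compute $f$, and let the next $C+\lceil2^{-J}\pi N\rceil$ gates copy it. Call the set of copies $S_J$. This prescription has probability $\exp(-O(C\log n+\pi N))$, and from now on $P$ is conditioned on it. It ends at a time $t_0=N+O(\sqrt n\log^2n)$, at which $f\mu_{t_0}\geq0$ everywhere.

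*Nearly true gates.* In the steps $2N\leq t<3N$, mark consecutive windows of lengths $\lfloor2^{-d}N\rfloor$ for $d=1,\dots,a+J$. We leave the law of these steps unchanged. Let $R_0$ be the set of literals. Let $R_d$ be the set of OR gates in window $d$ whose first parent lies in $R_{d-1}$ and whose second parent is a literal.

Given $R_{d-1}$, each step of window $d$ independently produces such a gate with probability at least $|R_{d-1}|/(18N)$. By induction and Chernoff's bound, with probability $1-o(1)$,

$$|R_d|\geq2^{-d-6}|R_{d-1}|\geq2^{-7d^2}N\quad\text{for all }1\leq d\leq a+J. \tag{12}$$

Indeed, all the means involved are at least $n^{1-o(1)}$.

*Approximate copies.* In the steps $3N\leq t<4N$, mark consecutive windows of lengths $\lfloor2^{-j-1}N\rfloor$, in the order $j=J-1,\dots,0$. Call a gate of window $j$ *special* if it is an AND with first parent in $S_{j+1}$ and second parent in $R_{a+j}$. Let $S_j$ be the set of special gates of that window.

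Under $Q$, each gate of these windows is drawn conditioned to be special with probability $\pi$, and from the original law otherwise. We abandon all further modification if (12) fails, or if a completed window has $|S_j|<2^{-j-2}\pi N$. Since $2^{-J}\pi N\geq\sqrt n/\log n$, Chernoff's bound shows that abandonment has probability $o(1)$.

*The divergence.* In a modified step of window $j$, the original probability of a special gate is
$$p\geq\frac{|S_{j+1}||R_{a+j}|}{2(4N)^2}\geq\pi\,2^{-j-8-7(a+j)^2}.$$
The two divergences between the modified and original steps are nonnegative, and their sum is
$$\pi(1-p)\log\Big(1+\frac\pi{p(1-\pi)}\Big)=O\big(\pi(a+j)^2\big).$$
Consequently
$$D(Q\|P)=O\Big(\pi N\sum_j2^{-j}(a+j)^2\Big)=O(\sqrt{Kn}\,\log^2K).$$

*The quality of the copies.* Form the *skeleton* of the circuit as follows: whenever a gate after the seed has a literal as a parent, forget which literal it is. The sets $R_d$ and $S_j$, the abandonment rule and the density $dQ/dP$ depend only on the skeleton. So under $Q$, given the skeleton, the forgotten literals are independent and uniform.

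A member of $R_d$ is the OR of $d+1$ of these literals. At a fixed input it is false with conditional probability $2^{-d-1}$. A member of $S_j$ is the AND of $f$ with one member of each of $R_{a+j},\dots,R_{a+J-1}$. At a fixed input it therefore differs from $f$ with conditional probability at most $2^{-a}$.

*The margins.* Fix a sample point $x$ and evaluate all functions there. At a modified step, let $\nu_t$ be the mean of a gate conditioned to be special. The drift of that step is $\pi(\nu_t-\mu_t)/(t+1)$. Define
$$X=\sum_{t\text{ modified}}\frac\pi{t+1}\big(1-f\nu_t+|\mu_t|\big),\qquad0\leq X\leq\pi.$$

Given the skeleton, $1-f\nu_t$ has mean at most $2^{1-a}\leq2K^{-4}$. The accumulated drift is always at most $\pi$ in absolute value, so (2) gives
$$E_Q|\mu_t|\leq|\mu_{t_0}|+N^{-1/2}+\pi\leq n^{-1/3}\leq K^{-4}.$$
Thus $E_QX=O(\pi K^{-4})$ and $nE_QX^2\leq n\pi E_QX=O(K^{-3})$.

Without abandonment there are $(1-o(1))N$ modified steps, and their weights $\pi/(t+1)$ sum to at least $\pi/5=9B/\sqrt n$. In that case
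$$f\sqrt n\,\mu_{4N}\geq9B-\sqrt n\,X+\zeta,\qquad\zeta:=f\sqrt n\,M_{t_0,4N},$$
and hence
$$(8B-f\sqrt n\,\mu_{4N})_+\leq\sqrt n\,X+(-\zeta-B)_+.$$

By (2), $E_Q(-\zeta-B)_+^2\leq e^{-B^2}=e^{-K}$. Summing over the sample gives $E_Q[W;\text{ no abandonment}]=O(sK^{-3})$. By Markov's inequality, $W=O(sK^{-3})$ with $Q$-probability at least $1/2$. Apply (4) and multiply by the probability of the seed. ⊠
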